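# Uniform Local Algorithms from Local Guesses: Removing the Sequence-Number Factor from the Deterministic Pruning Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms in the LOCAL model must be given upper bounds on global parameters of the network. For problems with a monotone constant-time pruning algorithm, Korman, Sereni and Viennot showed how to dispense with these bounds. Their transformer turns a running time $f$ into $O(f\cdot s_f(f))$. The sequence-number function $s_f$ is logarithmic for a product of two terms and can be polynomial.

We prove that, under the same hypotheses, every deterministic algorithm can be made uniform with running time $O(f)$. The same holds, in expectation and with high probability, for randomized algorithms whose failure probability is polynomially small in the bound given on the number of nodes. With only a constant success probability, we obtain expected time $O(f)$ at each individual node.

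Two of the hypotheses, the existence of $s_f$ and weak domination, can also be dropped. The cost is an additive term $\log^{(k)}\mu$, where $\mu$ is the largest parameter and $k$ is any fixed integer. For deterministic algorithms, this term cannot be replaced by $o(\log^*\mu)$.

## 1 Introduction

### 1.1 Background and Motivation

A node running a local algorithm sees only a small part of the network. Its code nevertheless often refers to global quantities, such as the number of nodes $n$, the maximum degree $\Delta$ or the largest identity $m$. An algorithm that needs no such information is *uniform*.

Korman, Sereni and Viennot [12] gave a general way to obtain uniform algorithms. The nodes run the non-uniform algorithm with guessed values of the parameters. A *pruning algorithm* then removes nodes whose outputs can safely be kept, and the other nodes try the next guess. When the running time is a sum of terms, one per parameter, only a constant factor is lost.

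Products behave differently. For a running time such as $\log^2\Delta\cdot\log m$, a time budget $t$ can be split between the two parameters in about $\log t$ essentially different ways. The transformer of [12] tries these splits one after another, and their number multiplies the running time. Running them in parallel does not immediately help, because neighbors may then adopt outputs of different executions, and those outputs need not be compatible.

We avoid this loss by giving up the use of a single guess throughout the network. Each node measures the parameters of a ball around itself. The measurements are large enough for that ball, and they never exceed the true values. The main task is to make nearby nodes agree on their guesses while preserving these two properties.

### 1.2 Previous Work

*Uniform algorithms:* The main theorem of [12, Theorem 3] concerns an algorithm that depends on a set $\Gamma$ of parameters and whose running time is bounded by a function $f$ of a set $\Lambda$ of parameters. It assumes a monotone pruning algorithm, a sequence-number function $s_f$, and weak domination of $\Gamma$ by $\Lambda$; these notions are recalled in Section 2. It yields a uniform algorithm running in time $O(f^*s_f(f^*))$, where $f^*$ is the value of $f$ at the true parameters. For randomized algorithms the bound holds in expectation. We know of no later improvement of this theorem.

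Balliu et al. [2] exhibited locally checkable problems on trees whose deterministic complexity rises from $\Theta(n^{1/k})$ to $\Omega(n)$ without global knowledge. Thus some assumption such as pruning is needed. Cruciani et al. [8] showed non-constructively that, for deterministic algorithms for locally checkable labelings, an upper bound on $n$ can be removed when the running time is a computable function of the true $n$. In our setting the running time grows with the guesses.

*MIS and coloring:* Running times of product form are common. Ghaffari and Kuhn [10] solve $(\deg+1)$-list coloring, and Faour et al. [9] compute a maximal independent set (MIS), deterministically in $O(\log^2\Delta\cdot\log n)$ rounds. Here $n$ and $\Delta$ are known upper bounds, and identities have $O(\log n)$ bits.

*Related techniques:* We take pruning, the doubling of time budgets and the repetition schedule of the randomized case from [12]. Our Lemma 1 starts from the classical Lipschitz envelope [14], which resembles the shifted distances of [15]. It then recurses on the position of the highest differing bit. This idea goes back to Cole and Vishkin [7], and our use of it is closest to differentially private algorithms for finding an interior point [4, 5, 6]. Lemma 2 is a ball-growing argument (cf. [1]). The lower bound combines the on-line coloring bound for forests [3, 11] with Linial's argument [13].

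### 1.3 Our Results

Our main result removes the factor $s_f(f^*)$ from the deterministic theorem of [12], with no additional hypothesis. Table 1 summarizes this result and its extensions. The precise statements are Theorems 1–3 in Section 4.

| Given algorithm | Hypotheses | Ref. [12] | This paper |
|---|---|---|---|
| Deterministic | those of [12] | $O(f^*s_f(f^*))$ | $O(f^*)$ |
| Deterministic | any non-decreasing $f$, no domination | not covered | $O(f^*+\log^{(k)}\mu)$ |
| High success probability | those of [12] | $O(f^*s_f(f^*))$ | $O(f^*)$ |
| Constant success probability | those of [12] | $O(f^*s_f(f^*))$ | the same for the last node, $O(f^*)$ for each node |

**Table 1.** Uniform running times, in expectation for randomized algorithms. All rows assume a monotone pruning algorithm. Here $\mu$ is the largest parameter and $k$ is any fixed integer.

Theorem 4 shows that the second row needs an additive term of order at least $\log^*\mu$. In the last row, we do not improve the expected time at which the last node terminates.

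The following corollary gives some concrete consequences. Logarithms in running times are read as being at least 1.

**Corollary 1.**

1. *Consider a deterministic algorithm whose parameters are among $n$, $\Delta$, $m$ and the arboricity, with any non-decreasing time bound $f$. If the problem has a monotone pruning algorithm, then it has a uniform deterministic algorithm running in time $O(f^*+\log^{(k)}m)$ for every fixed $k$.*
2. *MIS and $(\deg+1)$-list coloring have uniform deterministic algorithms running in time $O(\log^2\Delta\cdot\log m)$.*

For the second item, the transformer of [12] loses a factor $\log\log m$.

## 2 Preliminaries

We work in the setting of [12].

*General definitions:* We write $\mathbb N=\{1,2,\dots\}$, and $[a,b]$ denotes an interval of integers. Vectors are compared coordinatewise.

For an integer $x\ge0$, let $\lg x=\lceil\log_2(x+1)\rceil$. Let $\lg^{(k)}$ be the $k$-th iterate of $\lg$, with $\lg^{(0)}x=x$. These functions are non-decreasing and subadditive. Moreover, $\lg x\le x$ and $\lg(xy)\le\lg x+\lg y$. We let $\log^*x$ be the least $k\ge1$ with $\lg^{(k)}x\le2$. Up to additive constants, these are the usual iterated logarithms.

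*Problems and instances:* An *instance* $I$ is a finite graph with an input at each node. The input includes a unique identity from $\mathbb N$. A problem specifies which assignments of outputs are *solutions*. A *sub-instance* is a subgraph with the inherited inputs. As in [12], every family $\mathcal F$ of instances is closed under taking sub-instances.

The ball $B_I(v,r)$ is the sub-instance induced by the nodes at distance at most $r$ from $v$. We omit $I$ when it is clear. Note that
$$K=B_I(v,r+r')\ \text{ and }\ \operatorname{dist}_I(u,v)\le r\quad\Longrightarrow\quad B_K(u,r')=B_I(u,r').\tag{1}$$

*Parameters:* A *parameter* is a function $p\colon\mathcal F\to\mathbb N$. All parameters are assumed non-decreasing: $p(I')\le p(I)$ whenever $I'$ is a sub-instance of $I$. A value 0, for instance of $\Delta$, is replaced by 1. For $\Gamma=\{p_1,\dots,p_\ell\}$, we write $\mathbf p(I)=(p_1(I),\dots,p_\ell(I))$. The value of this vector on the input instance is $\mathbf p^*$.

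*Local algorithms:* Rounds are synchronous, and neither message size nor local computation is restricted. At the cost of one round, we assume that nodes know the identities of their neighbors. A node $v$ can then learn $B(v,r)$ in $r$ rounds. Its state after $t$ rounds is determined by $B(v,t+1)$ and the random bits in that ball. An algorithm *restricted to $t$ rounds* is stopped at time $t$, and missing outputs receive a default value.

*Algorithms requiring parameters:* An algorithm $\mathcal A$ *depending on* $\Gamma$ receives a guess $g\in\mathbb N^\ell$, common to all nodes. The guess is *good* for $I$ if $g\ge\mathbf p(I)$. A non-decreasing positive function $f$ *bounds the running time* of $\mathcal A$ if, with any good guess $g$, the algorithm produces a solution within $f(g)$ rounds. A *weak Monte-Carlo* algorithm need only do so with probability at least a constant $\rho>0$; otherwise it *fails*. Nothing is assumed about other guesses. Scaling by a constant, we suppose that $f\ge1$. We set $f^*=f(\mathbf p^*)$.

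More generally, $f$ may be a function of a second set $\Lambda$ of parameters. It is then evaluated at the guesses for $\Lambda\cap\Gamma$ and at the true values for $\Lambda\setminus\Gamma$. The set $\Gamma$ is *weakly dominated* by $\Lambda$ if, for each $p\in\Gamma\setminus\Lambda$, there are $q\in\Lambda$ and an unbounded non-decreasing function $\theta$ such that $\theta(p(I))\le q(I)$ for all $I\in\mathcal F$.

*Set-sequences and covers:* A *bounded set-sequence* for $f$ consists of finite sets $S(i)\subset\mathbb N^\ell$, for $i\in\mathbb N$, and a constant $c\in\mathbb N$ with two properties. Every $y$ with $f(y)\le i$ satisfies $y\le x$ for some $x\in S(i)$, and $f\le ci$ on $S(i)$. A *sequence-number function* is a non-decreasing function $s_f$ with $s_f(2i)=O(s_f(i))$ such that $|S(i)|\le s_f(i)$ for some bounded set-sequence. In particular, $s_f$ grows at most polynomially.

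A weaker notion suffices for us. A *cover* consists of finite sets $S(i)\subset\mathbb N^\ell$ and a constant $c\in\mathbb N$ such that, for every instance with $f^*\le i$, some $x\in S(i)$ satisfies $x\ge\mathbf p^*$ and $f(x)\le ci$. Every bounded set-sequence is a cover.

*Pruning algorithms:* A *pruning algorithm* $\mathcal P$ is a uniform deterministic constant-time algorithm. It receives $I\in\mathcal F$ and a tentative output at each node. It removes, or *prunes*, some nodes and may change the inputs of the others. The surviving nodes induce an instance $I'\in\mathcal F$. Two properties are required.

- **Solution detection:** if the tentative outputs form a solution, then all nodes are pruned.
- **Gluing:** any solution of $I'$, together with the tentative outputs of the pruned nodes, is a solution of $I$.

The algorithm is $\Gamma$-*monotone* if always $\mathbf p(I')\le\mathbf p(I)$.

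Let $d$ be one more than the running time of $\mathcal P$. The effect of $\mathcal P$ at $v$ is determined by $B(v,d)$ and the tentative outputs there. A call to $\mathcal P$ takes $d$ rounds, including one round in which nodes learn which neighbors survive.

Our algorithms repeatedly compute tentative outputs and call $\mathcal P$. A pruned node terminates with its tentative output. By gluing and induction, once all nodes are pruned, their outputs form a solution of the input instance. It will therefore suffice to bound the time at which nodes are pruned.

## 3 Flattening Algorithms

### 3.1 Overview

Suppose that every node holds an estimate of a parameter. We want nearby nodes to hold few distinct estimates. No estimate may decrease, since it could stop being good. No estimate may exceed the largest initial one, since the running time could then become too large. We first solve this problem for one parameter, and then obtain exact local agreement on several parameters at once.

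### 3.2 Definition and Construction

A *labeling* assigns a non-negative integer to each node. For a labeling $a$, let $a^{[r]}(v)$ be the maximum of $a$ on $B(v,r)$. It can be computed in $r$ rounds.

A labeling $b$ is an $(r,\kappa)$-*flattening* of $a$ with *reach* $D$ if $a\le b\le a^{[D]}$ and $b$ takes at most $\kappa$ values on each ball of radius $r$.

**Lemma 1.** *Let $k,M\ge0$ and $r\ge1$ be integers, and set*
$$D_k(M)=2^{k+1}r\,(\lg^{(k)}M+1)-2r.$$
*There is a deterministic algorithm, depending only on $k$, $M$ and $r$, that takes a labeling $a$ with values in $[0,M]$ and computes in $D_k(M)$ rounds an $(r,2\cdot3^k)$-flattening of $a$ with reach $D_k(M)$.*

*Proof.* We use induction on $k$. For $k=0$, set
$$b(v)=\max_u\left(a(u)-\left\lfloor\frac{\operatorname{dist}(u,v)}{2r}\right\rfloor\right),$$
where $u$ ranges over the component of $v$. The term $u=v$ gives $b(v)\ge a(v)\ge0$. Terms with $\operatorname{dist}(u,v)>2rM=D_0(M)$ are at most 0 and can be omitted. This gives the running time and the reach. If $\operatorname{dist}(v,v')\le2r$, then corresponding terms for $v$ and $v'$ differ by at most 1, so $|b(v)-b(v')|\le1$. Hence $b$ takes at most two values on a ball of radius $r$.

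Now let $k\ge1$. Set $D'=D_{k-1}(\lg M)$ and $R=D'+r$, so that $D_k(M)=2R$. The nodes perform four steps.

1. Compute $z=a^{[R]}$.
2. Let $h(v)$ be the least integer $h\ge0$ such that $\lfloor z/2^h\rfloor$ is constant on $B(v,r)$. Since $z\le M$, we have $h(v)\le\lg M$.
3. By induction, compute an $(r,2\cdot3^{k-1})$-flattening $\sigma$ of $h$ with reach $D'$.
4. Set $q(v)=2^{\sigma(v)}\lfloor z(v)/2^{\sigma(v)}\rfloor$ and
$$C(v)=\{q(v),\ q(v)+\lfloor2^{\sigma(v)-1}\rfloor,\ q(v)+2^{\sigma(v)}\}.$$
Let $b(v)$ be the least element of $C(v)$ that is at least $a(v)$.

The last step is well defined because $q(v)+2^{\sigma(v)}>z(v)\ge a(v)$. The running time is $R+r+D'=2R$, and $b\ge a$ by construction.

We next prove that $b\le a^{[2R]}$. Every $u\in B(v,R)$ satisfies
$$a(v)\le z(u)\le a^{[2R]}(v).$$
It therefore suffices to find an element of $C(v)$ that lies between two values of $z$ on $B(v,R)$, equality allowed. If $\sigma(v)=0$, take $q(v)=z(v)$.

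Otherwise, set $\eta=2^{\sigma(v)-1}$. Since $\sigma\le h^{[D']}$, some $u\in B(v,D')$ has $h(u)\ge\sigma(v)$. Thus $\lfloor z/\eta\rfloor$ is not constant on $B(u,r)$, which is contained in $B(v,R)$. Choose $u'\in B(v,R)$ with $\lfloor z(u')/\eta\rfloor\ne\lfloor z(v)/\eta\rfloor$, and let $y=\eta\lfloor z(v)/\eta\rfloor$. Both $y$ and $y+\eta$ belong to $C(v)$, and
$$z(u')<y\le z(v)\qquad\text{or}\qquad z(v)<y+\eta\le z(u').$$
Either case provides the required element.

Finally, fix a node $v_0$ and let $v\in B(v_0,r)$. Since $v_0\in B(v,r)$ and $\sigma(v)\ge h(v)$, we have
$$\lfloor z(v)/2^{\sigma(v)}\rfloor=\lfloor z(v_0)/2^{\sigma(v)}\rfloor.$$
So $C(v)$ is determined by $z(v_0)$ and $\sigma(v)$. At most $2\cdot3^{k-1}$ different sets $C(v)$ therefore occur on $B(v_0,r)$, and each has at most three elements. ∎

### 3.3 From Few Values to Agreement

**Lemma 2.** *Let $w>\ell(\kappa-1)$ be an integer. Let $b_1,\dots,b_\ell$ be labelings, each taking at most $\kappa$ values on every ball of radius $2wd$. For every node $v$, there is $j\in[1,w]$ such that each of the $\ell$ labelings $b_i^{[(2j-1)d]}$ is constant on $B(v,d)$.*

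*Proof.* For each $i$, the sequence $b_i^{[2jd]}(v)$, $j\in[0,w]$, is non-decreasing and takes at most $\kappa$ values. The $\ell$ sequences thus have fewer than $w$ strict increases in total. Choose $j$ such that none of them increases between $j-1$ and $j$. For every $u\in B(v,d)$, inclusion of balls gives
$$b_i^{[(2j-2)d]}(v)\le b_i^{[(2j-1)d]}(u)\le b_i^{[2jd]}(v),$$
and the outer terms are equal. ∎

## 4 The General Method

We sketch the method on an example, describe the transformer, and then treat the deterministic case, the randomized case and the case of two sets of parameters.

### 4.1 An Illustrative Example

Consider an MIS algorithm with running time $f=\lg^2\Delta\cdot\lg m$, and a budget $t\ge f^*$. Each node measures $\lg\Delta$ and $\lg m$ on its ball of radius $t+O(1)$. Both numbers are at most $t$. The case $k=0$ of Lemma 1 flattens them in $O(t)$ rounds, leaving two values of each on every ball of a chosen constant radius. Lemma 2 then gives each node three guesses, one of which is shared by all nodes within distance $d$.

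The nodes run three phases, one per guess, and prune after each. In the phase where its surroundings agree, a node sees exactly what it would see in a correct execution on its own ball. It is therefore pruned. Three phases thus replace about $\log t$ successive attempts.

### 4.2 The General Framework

Fix an algorithm $\mathcal A$ depending on $\Gamma=\{p_1,\dots,p_\ell\}$, a bound $f$ on its running time, and a $\Gamma$-monotone pruning algorithm $\mathcal P$. A cover $(S(i))$ with constant $c$ may also be given. If none is given, put $S(i)=\emptyset$ and $c=1$. For the input instance, define
$$\mu=\begin{cases}\max_i p_i^*&\text{without a cover,}\\ \min\{\max_i p_i^*,\ |S(\lceil f^*\rceil)|\}&\text{with a cover,}\end{cases}
\qquad
\Phi=\min_{k\ge1}\,12^k\bigl(f^*+\lg^{(k)}\mu\bigr).\tag{2}$$
These two quantities are used only in the analysis. Hidden constants may depend on $\ell$, $d$ and $c$.

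For $t,k\in\mathbb N$, let $E_k(t)$ be the largest $x$ with $\lg^{(k)}x\le t$. Let $X_{t,k}$ consist of $[1,E_k(t)]$ together with all coordinates of the vectors in $S(i)$, for those $i\le t$ with $|S(i)|\le E_k(t)$. Then $|X_{t,k}|\le(\ell t+1)E_k(t)$, and hence
$$\lg^{(k)}|X_{t,k}|\le\lg^{(k)}(\ell t+1)+\lg^{(k)}E_k(t)\le(\ell+2)t.\tag{3}$$

**Procedure Stage$(t,k)$.** Write $X=X_{t,k}=\{\xi_0<\dots<\xi_M\}$. Set $w=2\ell\cdot3^k$ and $R=t+1+wd$. Let $I_1$ be the current instance.

1. Each node $v$ learns $B_{I_1}(v,R)$. For $i\in[1,\ell]$, it lets $a_i(v)$ be the least index $y$ with $\xi_y\ge p_i(B_{I_1}(v,R))$, or $M$ if there is none.
2. Using Lemma 1, the nodes compute a $(2wd,2\cdot3^k)$-flattening $b_i$ of each $a_i$.
3. For each $j\in[1,w]$, node $v$ forms the vector $\bar g^j(v)\in X^\ell$ whose $i$-th coordinate has index $b_i^{[(2j-1)d]}(v)$. It obtains $g^j(v)$ by replacing the first coordinate with the largest element of $X$ for which the value of $f$ is at most $t$. If there is no such element, then $g^j(v)=\bar g^j(v)$.
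4. For $j=1,\dots,w$, the nodes perform *phase $j$* on $I_j$. They run $\mathcal A$ with all guesses in $X^\ell$ simultaneously, each execution being restricted to $t$ rounds and using fresh random bits. Node $v$ takes its tentative output from the execution with guess $g^j(v)$. A call to $\mathcal P$ then produces $I_{j+1}$.

The replacement in Step 3 matters only in the randomized case. Each step has a duration fixed in advance, so the nodes remain synchronized. By Lemma 1 and (3), the procedure takes at most
$$R+2^{k+2}wd\bigl((\ell+2)t+1\bigr)+2wd+w(t+d)=O(6^kt)\tag{4}$$
rounds.

The guesses are computed before the phases, during which $\mathcal P$ may change the inputs. The next lemma controls the effect of these changes on a ball.

**Lemma 3.** *Suppose that a call to $\mathcal P$ turns $I$ into $I'$, and that $v$ survives. Then $\mathbf p(B_{I'}(v,r))\le\mathbf p(B_I(v,r+d))$ for every $r\ge0$.*

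*Proof.* Let $K=B_I(v,r+d)$, which belongs to $\mathcal F$. Run $\mathcal P$ on $K$ with the same tentative outputs, and call the result $K'$. Every node $u$ of $B_{I'}(v,r)$ is at distance at most $r$ from $v$ in $I$. By (1), $B_K(u,d)=B_I(u,d)$. Hence $u$ survives in $K'$, with the same input as in $I'$. Both surviving graphs are induced subgraphs of the graph of $I$, so $B_{I'}(v,r)$ is a sub-instance of $K'$. Therefore $\mathbf p(B_{I'}(v,r))\le\mathbf p(K')\le\mathbf p(K)$. ∎

**Lemma 4.** *Suppose that some $x\in X_{t,k}^\ell$ satisfies $x\ge\mathbf p(I_1)$ and $f(x)\le t$. For every node $v$ of $I_1$, there are a phase $j$ and a guess $g$, both determined by $I_1$ and $v$, with the following properties.*

1. *We have $f(g)\le t$ and $g_1\ge x_1$.*
2. *If $v$ belongs to $I_j$, then $g$ is good for $K=B_{I_j}(v,t+1+d)$.*
3. *In that case, $v$ is pruned in phase $j$ unless $\mathcal A$ fails on $K$ when run with guess $g$ and the random bits used for $g$ in that phase.*

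*Proof.* By Lemma 2, there is $j$ such that $\bar g^j$ is constant on $B_{I_1}(v,d)$. Then so is $g^j$. Call their values $\bar g$ and $g$.

Every ball has parameter vector at most $x$. So $a_i$ is everywhere at most the index of $x_i$, and the default case of Step 1 does not occur. Neither flattening nor taking maxima over balls decreases a label or increases the largest label. Hence
$$\mathbf p(B_{I_1}(v,R))\le\bar g\le x.$$
In particular, $f(x_1,\bar g_2,\dots,\bar g_\ell)\le f(x)\le t$. Step 3 thus gives $g_1\ge x_1$, $g\ge\bar g$ and $f(g)\le t$.

Suppose that $v$ belongs to $I_j$. Applying Lemma 3 to the first $j-1$ phases gives
$$\mathbf p(K)\le\mathbf p(B_{I_1}(v,t+1+jd))\le\mathbf p(B_{I_1}(v,R))\le g.$$

Every node $u$ of $B_{I_j}(v,d)$ lies in $B_{I_1}(v,d)$, so it takes its tentative output from the execution with guess $g$. By (1), $B_K(u,t+1)=B_{I_j}(u,t+1)$. This output is therefore the one that $u$ produces in the corresponding execution on $K$. If that execution does not fail, it yields a solution of $K$ within $f(g)\le t$ rounds. By solution detection, $\mathcal P$ then prunes $v$ in $K$. The ball of radius $d$ around $v$ and its tentative outputs are the same in $K$ and in $I_j$. So $\mathcal P$ also prunes $v$ in $I_j$. ∎

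We now combine the stages. For $e\in\mathbb N$, *Epoch $e$* runs Stage$(\lfloor2^e/12^k\rfloor,k)$ for each $k\ge1$ with $12^k\le2^e$, one after another. By (4), it takes $O(\sum_k2^{e-k})=O(2^e)$ rounds.

**Lemma 5.** *For every input instance, there is $s$ with $2^s=O(\Phi)$ such that every Epoch $e\ge s$ contains a Stage$(t,k)$ for which some $x\in X_{t,k}^\ell$ satisfies $x\ge\mathbf p^*$ and $f(x)\le t$.*

*Proof.* Let $k$ attain the minimum in (2), and set $t_0=c\lceil f^*\rceil+\lg^{(k)}\mu$. Let $s$ be the least integer with $2^s\ge12^kt_0$. Then $2^s=O(\Phi)$, and every Epoch $e\ge s$ contains a Stage$(t,k)$ with $t\ge t_0$. In particular, $\mu\le E_k(t)$.

If $\mu=\max_ip_i^*$, take $x=\mathbf p^*$. Otherwise, $\mu=|S(i)|$ for $i=\lceil f^*\rceil\le t$, so $S(i)\subseteq X_{t,k}^\ell$. The cover provides $x\in S(i)$ with $x\ge\mathbf p^*$ and $f(x)\le ci\le t$. ∎

Since $\mathcal P$ is monotone, the parameter vector of the current instance is always at most $\mathbf p^*$. Lemma 4 therefore applies to the stages given by Lemma 5, whatever happened before them.

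### 4.3 The Deterministic Case

**Theorem 1.** *Let $\mathcal A$ be a deterministic algorithm for a problem on $\mathcal F$. Suppose that $\mathcal A$ depends on a finite set $\Gamma$ of non-decreasing parameters, and that a non-decreasing function $f$ of these parameters bounds its running time. Assume that there is a $\Gamma$-monotone pruning algorithm. Then there is a uniform deterministic algorithm running in time $O(\Phi)$, with $\Phi$ as in (2). In particular:*

1. *If $f$ has a sequence-number function, we obtain running time $O(f^*)$. More generally, a cover with $\lg^{(k)}|S(i)|=O(i)$ for some fixed $k\ge1$ suffices.*
2. *For arbitrary non-decreasing $f$, with $\mu=\max_ip_i^*$, the running time is $O(f^*+\lg^{(k)}\mu)$ for every fixed $k$. It is also at most $f^*\cdot2^{O(\log^*\mu)}$.*

*Proof.* Run Epochs $1,2,3,\dots$ in order. This algorithm is uniform. A deterministic algorithm never fails with a good guess. By Lemmas 4 and 5, all nodes are therefore pruned by the end of Epoch $s$. This takes $O(2^s)=O(\Phi)$ rounds.

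If $\lg^{(k)}|S(i)|=O(i)$, then $\lg^{(k)}\mu=O(f^*)$, and so $\Phi=O(f^*)$. A sequence-number function grows at most polynomially, so its set-sequence satisfies this condition with $k=1$. The second item follows from (2), taking $k=\log^*\mu$ for the last bound. ∎

*Proof of Corollary 1.* The four parameters in the first item are at most $m$, so that item follows from Theorem 1(2).

For the second item, run the algorithms of [9, 10] with the guess for $m$ as the bound on the number of nodes. They then depend on $\{\Delta,m\}$ and run in time $O(\lg^2\Delta\cdot\lg m)$. We use pruning algorithms as in [12, Sections 3.2 and 5.2].

For MIS, prune every selected node that has no selected neighbor, together with its neighbors. For list coloring, prune every node whose tentative color belongs to its list and differs from those of its neighbors. Each survivor deletes from its list the colors of its pruned neighbors, so its list remains longer than its degree.

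Both procedures satisfy solution detection and gluing, and neither increases $\Delta$ or $m$. The first item, with $k=1$, completes the proof. ∎

### 4.4 The Randomized Case

We call a weak Monte-Carlo algorithm a *high-probability* algorithm if $p_1=n$ and, for some constant $\gamma>0$, it fails with probability at most $g_1^{-\gamma}$ whenever its guess $g$ is good. A *Las Vegas* algorithm terminates with probability 1 and never outputs an incorrect solution. Hidden constants may now also depend on $\rho$ and $\gamma$.

**Theorem 2.** *Assume the hypotheses of Theorem 1, except that $\mathcal A$ is a weak Monte-Carlo algorithm. Then there is a uniform Las Vegas algorithm with the following properties.*

1. *Each node terminates in expected time $O(\Phi)$.*
2. *If $\mathcal A$ is a high-probability algorithm, then the last node terminates in expected time $O(\Phi)$. For every fixed $\beta>0$, it does so in time $O(\Phi)$ with probability at least $1-n^{-\beta}$.*
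3. *If a cover is given, then the last node terminates in expected time $O(f^*\,|S(\lceil f^*\rceil)|)$.*

*If $f$ has a sequence-number function and its set-sequence is used as the cover, then $\Phi=O(f^*)$.*

The third item is the bound of [12]. We include it so that one algorithm has all three guarantees.

*Proof.* If a cover is given, append to Epoch $e$ the following pass, taken from [12]. Let $i$ be the largest positive integer with $i\cdot\max\{1,|S(i)|\}\le2^e$; skip the pass if there is none. For each $x\in S(i)$ in turn, run $\mathcal A$ with guess $x$, restricted to $ci$ rounds, and call $\mathcal P$. The epoch still takes $O(2^e)$ rounds.

The algorithm proceeds in iterations. Iteration $i$ runs Epochs $1,\dots,i$. Let $s$ be as in Lemma 5. For a suitable constant $C$ and every integer $y\ge0$, Iteration $s+y-1$ ends by time $C2^{s+y}$. By then, epochs of index at least $s$ have been run $y(y+1)/2$ times.

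Let $T_v$ be the termination time of $v$. In each of these epochs, consider the phase that Lemmas 4 and 5 assign to $v$, and condition on the history before that phase. The instance $K$ and the good guess $g$ are then fixed, while the random bits are fresh. So $v$ survives the phase with probability at most $\varepsilon=1-\rho$. Hence
$$\Pr\bigl[T_v>C2^{s+y}\bigr]\le\varepsilon^{y(y+1)/2},\tag{5}$$
and
$$\mathbf E[T_v]\le C2^s\Bigl(1+\sum_{y\ge0}2^y\varepsilon^{y(y+1)/2}\Bigr)=O(\Phi).\tag{6}$$
This proves the first item, and also termination with probability 1.

For the second item, the case $n=1$ follows from the first, so let $n\ge2$. Lemmas 4 and 5 give $g_1\ge x_1\ge n$, where $n$ counts the nodes of the whole input instance. Thus (5) holds with $\varepsilon=n^{-\gamma}$. By the union bound,
$$\Pr\bigl[\max_vT_v>C2^{s+y}\bigr]\le\min\{1,\ n^{1-\gamma y(y+1)/2}\}\le2^{1-\gamma y(y+1)/2}.$$
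For a large enough constant $y$, the middle term is at most $n^{-\beta}$. Summing the last term as in (6) gives the expectation.

For the third item, set $i_0=\lceil f^*\rceil$. Whenever $2^e\ge i_0|S(i_0)|$, the appended pass uses an index $i\ge i_0$. It therefore tries a guess $x\ge\mathbf p^*$ with $f(x)\le ci$, and prunes all remaining nodes with probability at least $\rho$. So (5) and the sum in (6) apply to $\max_vT_v$, with $s$ replaced by the least such $e$. This gives expected time $O(i_0|S(i_0)|)$. ∎

### 4.5 The General Theorem

**Theorem 3.** *Let $\Gamma$ and $\Lambda$ be finite sets of non-decreasing parameters. Let $\mathcal A$ be a deterministic (respectively, weak Monte-Carlo) algorithm depending on $\Gamma$, whose running time is bounded by a non-decreasing function $f$ of $\Lambda$. Assume that there is a $(\Gamma\cup\Lambda)$-monotone pruning algorithm. Let $f^*$ be the value of $f$ at the true parameters.*

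1. *There is a uniform deterministic algorithm running in time $O(\Phi)$ (respectively, a uniform Las Vegas algorithm satisfying items 1 and 2 of Theorem 2). Here $\Phi$ is defined by (2), with $\mu$ the largest true value of a parameter in $\Gamma\cup\Lambda$.*
2. *If $\Gamma$ is weakly dominated by $\Lambda$ and $f$ has a sequence-number function $s_f$, then the same holds with $f^*$ in place of $\Phi$. In the randomized case, the last node moreover terminates in expected time $O(f^*s_f(\lceil f^*\rceil))$.*

*Proof.* Regard $\mathcal A$ as depending on $\Gamma\cup\Lambda$ and ignoring the additional guesses. Extend $f$ to these parameters by ignoring the coordinates outside $\Lambda$. The extension is non-decreasing, bounds the running time for all good guesses, and has the same value $f^*$. Theorems 1 and 2 give the first item.

For the second, take a bounded set-sequence $(S(i))$ for the original $f$, with $|S(i)|\le s_f(i)$. Extend each $x\in S(i)$ as follows. For $p\in\Gamma\setminus\Lambda$, let $q$ and $\theta$ be given by weak domination, and let $x_p$ be the largest $y\in\mathbb N$ with $\theta(y)\le x_q$. Only finitely many $y$ satisfy this inequality. If none does, discard $x$.

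Consider an instance with $f^*\le i$. Some $x\in S(i)$ is at least as large as its vector of parameters in $\Lambda$. For each $p$ as above, $\theta(p^*)\le q^*\le x_q$. So $x$ is kept, and $x_p\ge p^*$. The extension does not change $f(x)$. The extended sets thus form a cover of sizes at most $s_f(i)$. Apply Theorems 1 and 2 with this cover. Taking $k=1$ in (2) gives $\Phi=O(f^*)$. ∎

## 5 A Lower Bound

For arbitrary $f$, no function of $f^*$ alone bounds the uniform running time. This already happens for MIS on paths with suitably restricted identities. The lower bound holds for all uniform deterministic algorithms, whether or not they use $\mathcal A$.

**Theorem 4.** *Let $\varphi\colon\mathbb N\to\mathbb N$ be non-decreasing. There are a family $\mathcal F=\bigcup_i\mathcal F_i$ of disjoint unions of paths, closed under sub-instances, two non-decreasing parameters, and integers $J_1<J_2<\cdots$ with the following properties.*

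1. *MIS on $\mathcal F$ has a monotone pruning algorithm. It also has a deterministic algorithm depending on the two parameters, whose non-decreasing time bound $f$ has a bounded set-sequence.*
2. *On $\mathcal F_i$, both parameters are at most $J_i$, and $\varphi(f^*)\le\log^*J_i$.*
3. *Every uniform deterministic MIS algorithm for $\mathcal F$ takes at least $\frac12\log^*J_i-O(1)$ rounds on some instance of $\mathcal F_i$.*

Given any non-decreasing $\psi\colon\mathbb N\to\mathbb N$, take $\varphi=\psi^2$. It follows that the bound in Theorem 1(2) cannot be replaced by $O(\psi(f^*))+o(\log^*\mu)$.

*Proof.* We start with an auxiliary digraph. Let $q\ge2$ and $N=2^{q-1}$. The vertices of $H_q$ are the forests with node set $[1,s]$, for $s\in[1,N]$. For such a forest $F$, write $F|s'$ for its restriction to $[1,s']$. Put an arc from $F|s'$ to $F$ whenever $s'$ is adjacent to $s$ in $F$. This digraph is acyclic, and its directed paths have at most $N$ vertices.

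Let $J\le2^{N^2}$ be the number of forests on $[1,N]$. Number them from 1 to $J$ in a lexicographic order of the sequences $(F|1,\dots,F|N)$. The forests that extend a vertex $F$ of $H_q$ then form a non-empty interval $[\mathrm{lo}(F),\mathrm{hi}(F)]$. We need three facts.

(a) *The intervals along a directed path have a common point.* Indeed, they are nested.

(b) *For each $j\in[1,J]$, the vertices whose intervals contain $j$ induce a forest.* They are the restrictions of the $j$-th forest, and they induce a copy of it.

(c) *Every proper coloring of $H_q$ uses at least $q$ colors.* We use the on-line coloring argument of [3, 11]. Fix a proper coloring. Build a forest $F$ one node at a time, and give node $s$ the color of the vertex $F|s$. Adjacent nodes receive different colors.

We claim that, if there is room, one can add $2^{y-1}$ nodes that have no edge to older nodes and carry at least $y$ colors. For $y=1$, add an isolated node. For $y>1$, apply the claim successively to $1,\dots,y-1$. Choose in turn one node from each of these groups, with pairwise different colors. Then add a node adjacent to the chosen ones. This creates no cycle and forces a $y$-th color, and $2^{y-1}$ nodes have been added in total. The case $y=q$, starting with no nodes, proves (c).

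*The instances.* Set $N_0=1$. Choose $q_1<q_2<\cdots$, with corresponding values $N_i$ and $J_i$, such that $\log^*J_i\ge\varphi(N_{i-1})$. Give distinct identities to all vertices of all the digraphs $H_{q_i}$. Let $\mathcal F_i$ consist of the subgraphs of directed paths of $H_{q_i}$, with orientations forgotten. On $\mathcal F_i$, define
$$p_1=\max_v\mathrm{lo}(v),\qquad p_2=\max_v\bigl(J_i+1-\mathrm{hi}(v)\bigr),$$
with both values equal to 1 on the empty instance. These parameters are non-decreasing. The MIS pruning algorithm is monotone for them, since it changes no input. By (a), $p_1+p_2\le J_i+1$ on $\mathcal F_i$.

Set $f(x_1,x_2)=N_{i-1}$, where $i$ is the least index with $x_1+x_2\le J_i+1$. This function is non-decreasing. The sets $\{x:f(x)\le t\}$ are finite, so they form a bounded set-sequence. On $\mathcal F_i$ we have $f^*\le N_{i-1}$, which gives the second item.

*The non-uniform algorithm.* Let $g$ be a good guess for an instance of $\mathcal F_i$. Each node deduces $i$ from its identity. If $g_1+g_2>J_i+1$, then $f(g)\ge N_i$, so each node has time to learn its component and compute a canonical MIS of it. Otherwise, every node $v$ satisfies
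$$\mathrm{lo}(v)\le g_1\le J_i+1-g_2\le\mathrm{hi}(v).$$
The nodes then use a fixed 2-coloring of the forest given by (b) for $j=g_1$. The nodes of the first color, together with the isolated nodes of the instance, form an MIS. This proves the first item.

*Uniform algorithms.* Suppose that a uniform deterministic algorithm takes at most $t$ rounds on $\mathcal F_i$. Call a coloring $\chi$ of the $y$-vertex directed paths of $H_{q_i}$ *proper* if
$$\chi(v_1,\dots,v_y)\ne\chi(v_2,\dots,v_{y+1})$$
for every directed path $v_1,\dots,v_{y+1}$.

Color each directed path on $2t+4$ vertices by the ordered pair of outputs of its two middle vertices. Extending the path does not change these outputs, since it does not change the balls of radius $t+1$ around those vertices. Three consecutive nodes of a path cannot have equal outputs in an MIS. So this is a proper coloring with four colors.

Given a proper coloring $\chi$ of the $y$-vertex paths, with $y\ge2$, define as in [13]
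$$\chi'(v_1,\dots,v_{y-1})=\{\chi(v_1,\dots,v_{y-1},u):v_{y-1}\to u\}.$$
This coloring is proper, because $\chi(v_1,\dots,v_y)$ belongs to $\chi'(v_1,\dots,v_{y-1})$ and not to $\chi'(v_2,\dots,v_y)$. If $\chi$ uses $z$ colors, then $\chi'$ uses at most $2^z$.

After $2t+3$ such steps we have a proper vertex coloring of $H_{q_i}$. By (c), $\log^*q_i\le2t+O(1)$. Since $J_i\le2^{4^{q_i}}$, we also have $\log^*J_i\le\log^*q_i+O(1)$. The third item follows. ∎

## 6 Conclusion and Further Research

### 6.1 Arbitrary Running Times

Under the hypotheses of [12], global knowledge saves a deterministic algorithm at most a constant factor over its stated time bound. For arbitrary non-decreasing $f$, a small gap remains. The additive cost is at most any fixed iterated logarithm of the largest parameter, and it can be as large as $\Omega(\log^*\mu)$. We do not know whether $O(f^*+\log^*\mu)$ is always attainable.

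### 6.2 Constant Success Probability

Our analysis treats each node separately. To bound the time of the last node by $O(f^*)$, we needed a polynomially small failure probability. It remains open whether the factor $s_f$ can be removed from that bound for every weak Monte-Carlo algorithm.

### 6.3 Bounded Message Size

Unlike the transformer of [12], ours evaluates the parameters on balls and runs many executions at once. Both operations may require long messages, even if the given algorithm uses short ones. It would be interesting to find the smallest overhead attainable with messages of logarithmic size.
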